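# Automatic grouping without an initial estimate: convexity, stability and the oracle property

Claude

*Autonomous unpublished manuscript*

**Abstract:** Coefficients that share a value can be estimated as one parameter once the groups are known. Methods that find the groups with the oracle property have relied on an initial estimate or on a nonconvex criterion. This paper chooses the weights of a pairwise penalty by maximization under a spectral constraint, which bounds the concavity of the penalty independently of the dimension. For strongly monotone estimating equations the solution is unique and stable. For least squares of full rank it solves one semidefinite program.

In well-conditioned linear regression with sub-Gaussian errors, the solution equals the oracle estimator with high probability when distinct values, zero included, are separated by a large multiple of $\{(\log d)/n\}^{1/2}$. The number and sizes of the groups are arbitrary. For $d$ normal means with unit noise, at most $K$ nonzero values and known separation $\Gamma\to\infty$, the minimax risk of $L$-Lipschitz estimators with fixed $L>1$ is
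$$(1+o(1))K+d\exp\{-(1+o(1))(1-1/L)^2\Gamma^2/8\},$$
and the method attains it. For $L=1$, which covers least squares with any fixed convex penalty, the minimax risk is at least $(1/2-o(1))d$.

**AMS 2000 subject classifications:** Primary 62J07; secondary 62C20, 62H30.

**Keywords and phrases:** Automatic grouping, convex clustering, estimating equations, oracle inequality, semidefinite programming.

## 1. Introduction

A regression model with many indicator predictors often has far fewer distinct effects than coefficients. In the model $y_i=\sum_{j=1}^dX_{ij}\theta_j+\epsilon_i$, $i=1,\dots,n$, suppose that the coefficients take only $K$ nonzero values. An analyst who knew the pattern would sum the predictors within each group and fit $K$ parameters. This is the oracle estimator. Automatic grouping tries to reproduce it from the data.

Ueki and Kawasaki [23] do so by adding $\sum\hat w_{jk}(\theta_j-\theta_k)^2/2$ to the loss, with weights computed from an initial estimate. Their aim is a stable procedure, applicable to general estimating equations, that passes smoothly between submodels. They prove the oracle property for fixed $d$ and examine large $d$ by simulation. Their ties are transitive, so a short chain of intermediate initial values can merge two groups of any size.

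For variable selection, that aim has a standard solution. The penalties of Fan and Li [7] and Zhang [24] have bounded concavity. With a well-conditioned design the whole criterion is convex, and its minimizer is Lipschitz in the data and equals the oracle estimator above the usual noise threshold.

To our knowledge, grouping has had no counterpart. Convex pairwise penalties [2, 9, 20] attract different groups to each other. Their recovery conditions deteriorate with the number and imbalance of the groups [16], and they can fail on disjoint clusters [6]. Concave pairwise penalties [15, 21] remove the attraction but give nonconvex criteria; the result of Ma and Huang [15], for instance, concerns a local minimizer. Ke, Fan and Wu [11] start from a preliminary ranking. Stokell, Shah and Tibshirani [22] minimize a nonconvex criterion exactly for a single categorical variable, and Behdin et al. [1] use mixed-integer programming.

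This paper constructs the missing penalty. We keep the weight matrix of [23], bound it by the identity matrix, and maximize over it. The maximum has concavity at most one in every dimension. It also dominates the penalty with the ideal weights for every possible grouping. For strongly monotone estimating equations this gives a unique solution, an oracle inequality that allows approximate grouping, and the oracle property. None of these requires a condition on the number or sizes of the groups. A restricted form of monotonicity covers sparse models with $d>n$. The criterion is then nonconvex, but the bounds hold for all its stationary points.

In the normal means model we also determine the price of stability. When the nonzero groups are large, an $L$-Lipschitz estimator can reproduce the oracle estimator above the separation $L(L-1)^{-1}(8\log d)^{1/2}$ and cannot do so reliably below it. The proposed method attains this boundary and the corresponding minimax risk.

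Several ingredients have precedents. Nonconvex penalties that keep the criterion convex are studied in [19, 24]. Dong, Chen and Linderoth [5] obtain a semidefinite program for variable selection by maximizing over diagonal concavity parameters. Our weight constraint is that of the $K$-means relaxation of Peng and Wei [17], without the trace condition and with a node for zero. The treatment of $d>n$ follows Loh and Wainwright [12, 13]. The exponent $\Gamma^2/8$ and the threshold $(8\log d)^{1/2}$ are familiar from Gaussian clustering [4, 14], and exponential error bounds are known for the $K$-means relaxation [8]. Those guarantees restrict the number or balance of the clusters relative to the separation, and do not concern Lipschitz estimators.

## 2. Methodology

### 2.1. Grouping by maximizing over the weights

Let $\theta=(\theta_1,\dots,\theta_d)$ with $\theta_j\in R^q$. Ordinary regression has $q=1$; larger $q$ covers clustering and the grouping of coefficient vectors. As in [23], put $\theta_0=0$, so that variable selection is a case of grouping. Write $|\cdot|$ for the Euclidean norm of $R^q$, and
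$$\theta_{jk}=\theta_j-\theta_k,\qquad \|\theta\|^2=\sum_j|\theta_j|^2,\qquad \|\theta\|_1=\sum_j|\theta_j|.$$
The parameters with separation $\Delta$ form the set
$$\Theta_\Delta=\{\theta:\ \theta_{jk}=0\text{ or }|\theta_{jk}|\ge\Delta\text{ for all }0\le j<k\le d\}.$$
The *groups* of a parameter are $G_0=\{j\ge1:\theta_j=0\}$ and the classes $G_1,\dots,G_K$ of indices sharing a nonzero value. Let $P$ be the orthogonal projector onto the vectors that vanish on $G_0$ and are constant on each other group.

For weights $w_{jk}=w_{kj}\ge0$, define the symmetric $d\times d$ matrix $W$ by
$$v^TWv=\sum_{0\le j<k\le d}w_{jk}(v_j-v_k)^2,\qquad v_0=0.$$
Let $\mathcal W$ be the compact convex set of weights with $W\preceq I$. The proposed penalty is
$$p(\theta)=\frac12\max_{w\in\mathcal W}\sum_{0\le j<k\le d}w_{jk}\,|\theta_{jk}|\,(\Delta-|\theta_{jk}|).\tag{2.1}$$
Put $Q(\theta)=p(\theta)+\|\theta\|^2/2$. Theorem 2.1 shows that $Q$ is convex, and we define $\partial p(\theta)=\partial Q(\theta)-\theta$.

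Let $u$ be an estimating function on a nonempty closed convex set $\mathcal C$, and fix $\mu\in(0,1)$. A *solution* is a point $\hat\theta\in\mathcal C$ such that, for some $z\in\partial p(\hat\theta)$,
$$\langle u(\hat\theta)+\mu z,\ \theta-\hat\theta\rangle\ge0\quad\text{for all }\theta\in\mathcal C.\tag{2.2}$$
Without constraints, this says $0\in u(\hat\theta)+\mu\,\partial p(\hat\theta)$. The function $u$ need not be a gradient.

**Assumption 2.1.** *The function $u$ is continuous, and for all $\theta,\theta'\in\mathcal C$,*
$$\langle u(\theta)-u(\theta'),\theta-\theta'\rangle\ge\|\theta-\theta'\|^2-\tau\|\theta-\theta'\|_1^2.$$
*Either $\tau=0$, in which case we set $R=0$, or $\tau>0$ and $\mathcal C\subset\{\|\theta\|_1\le R\}$.*

With $\tau=0$ this is strong monotonicity, after $u$ has been divided by a lower bound on its monotonicity constant.

**Theorem 2.1.** *The function $Q$ is convex, and $p$ vanishes on $\Theta_\Delta$. Under Assumption 2.1 a solution exists. If $\tau=0$, it is unique, and any solution $\hat\theta'$ for another estimating function $u'$ satisfies*
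$$\|\hat\theta-\hat\theta'\|\le(1-\mu)^{-1}\|u(\hat\theta')-u'(\hat\theta')\|.$$

### 2.2. Implementation

Small positive weights are strictly feasible in (2.1). Semidefinite duality therefore gives
$$2p(\theta)=\min\{\operatorname{tr}Y:\ Y\succeq0,\ Y_{jj}+Y_{kk}-2Y_{jk}\ge\Delta|\theta_{jk}|-|\theta_{jk}|^2\text{ for all }j<k\},$$
where entries with an index $0$ are zero. Regard $\theta$ as a $d\times q$ matrix and substitute $M=Y+\theta\theta^T$. Then
$$2Q(\theta)=\min\left\{\operatorname{tr}M:\ \begin{pmatrix}M&\theta\\ \theta^T&I\end{pmatrix}\succeq0,\ \ M_{jj}+M_{kk}-2M_{jk}\ge\Delta|\theta_{jk}|\text{ for all }j<k\right\}.$$
Suppose that $u$ is the gradient of a quadratic loss $\ell$, that $\tau=0$, and that there are no constraints. Then $\hat\theta$ minimizes the sum of the convex quadratic $\ell-\mu\|\cdot\|^2/2$ and $\mu Q$. This is one semidefinite program of polynomial size.

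For general $u$, put $A(\theta)=u(\theta)-\mu\theta$. For any $\eta>0$, the solutions are the fixed points of
$$\theta\longmapsto\arg\min_{v\in\mathcal C}\{\|v-\theta+\eta A(\theta)\|^2/2+\eta\mu Q(v)\}.\tag{2.3}$$
If $\tau=0$ and $A$ is $B$-Lipschitz, then $\eta=(1-\mu)/B^2$ makes (2.3) a contraction with factor $\{1-(1-\mu)^2/B^2\}^{1/2}$, since proximal maps are nonexpansive. The iteration then converges from any starting point.

### 2.3. Illustrative example

Take $u(\theta)=\theta-x$ for a data vector $x$, without constraints. Then
$$\hat\theta(x)=\arg\min_\theta\{\|\theta-x\|^2/2+\mu p(\theta)\}.\tag{2.4}$$
By Theorem 2.1 this map is Lipschitz with constant $L=1/(1-\mu)$, for every $d$ and $q$. Put $t=\mu\Delta/2$. When $d=q=1$ and $x\ge0$, the estimate is $\min\{L(x-t)_+,\Delta\}$ for $x\le\Delta$, and $x$ otherwise. Thus small differences are removed, large ones are left alone, and some intermediate ones are enlarged.

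A change of variable gives $\hat\theta=L\hat\beta$, where $\hat\beta$ minimizes $\|\beta-x\|^2/2+(\mu/L)Q(L\beta)$. So the groups are found by a convex penalty, and a rescaling like that of the elastic net [25] removes its bias.

The first result compares (2.4) with exhaustive least squares over $\Theta_\Delta$. A bar denotes an average over the indicated set.

**Theorem 2.2.** *Let $q=1$. Let $G_0,\dots,G_K$ be a partition such that $Px$ has exactly these groups and lies in $\Theta_{2\Delta}$. Let $T$ be the largest of the numbers $|x_j|$, $j\in G_0$, and $\bar x_S-\bar x_{G_l\setminus S}$, where $l\ge1$ and $S$ is a nonempty proper subset of $G_l$ (with $T=0$ if there are none). If $T\le\mu\Delta/2$, then $\hat\theta=Px$. If $T>\Delta/2$, then $Px$ is not a nearest point of $\Theta_\Delta$ to $x$.*

For such partitions, therefore, the success condition of the convex program approaches that of exhaustive search as $\mu\to1$.

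The second result is local. It requires no grouping structure of the remaining coordinates.

**Theorem 2.3.** *The estimator (2.4) always satisfies $\max_j|\hat\theta_j-x_j|\le t$. Let $G$ be a set of $m$ indices with $|\bar x_G|\ge2\Delta$. Suppose that at most $r<m$ indices $k\notin G$ have $|x_k-\bar x_G|<2\Delta$, and that*
$$\max_{j,k\in G}|x_j-x_k|\le(1-r/m)t.$$
*Then $\hat\theta$ is constant on $G$, and its value there is within $tr/m$ of $\bar x_G$.*

In particular, a few intermediate points cannot merge two large, tight and distant groups.

### 2.4. Comparison with sums of pairwise penalties

A sum of identical concave terms cannot replace the maximum in (2.1). Let $q=1$, let $d$ be even, and suppose that
$$\|\theta-x\|^2/2+\sum_{1\le j<k\le d}\rho(|\theta_{jk}|)$$
is convex, with $\rho$ constant on $[\Delta,\infty)$. Put half of the coordinates at $a/2$ and half at $-a/2$. This shows that $\rho(a)+a^2/(2d)$ is convex for $a\ge0$. Comparing its right derivatives at $0$ and $\Delta$ gives $\rho'(0+)\le\Delta/d$.

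Now suppose that a group $G$ of size $m$ is fitted by its mean, at distance more than $\Delta$ from the other fitted values. Varying one coordinate gives $|x_j-\bar x_G|\le(m-1)\Delta/d$. The separation must therefore exceed the noise level by a factor of order $d/m$, which can be of order $d$. The penalty (2.1) has no such factor.

## 3. Analyzing the method

### 3.1. Oracle property

Fix $\theta^\circ\in\Theta_\Delta$, with groups $G_0,\dots,G_K$, projector $P$ and $s$ nonzero coordinates. Define
$$g(\nu)=\sum_{j\in G_0}|\nu_j|+\sum_{l=1}^K\frac1{|G_l|}\sum_{j<k\text{ in }G_l}|\nu_{jk}|,\qquad \kappa=1-\mu-2s\tau,\qquad t=\frac{\mu\Delta}2-2\tau R,$$
and
$$D(\xi)=\max_{\|\nu\|\le1}\{\langle\xi,\nu\rangle-t\,g(\nu)\}.$$
The seminorm $g$ fuses only within the groups of $\theta^\circ$, so it could not be used as a penalty without knowing them. The estimator nevertheless obeys the bound that this penalty would give, for all $\theta^\circ$ at once.

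**Theorem 3.1.** *Under Assumption 2.1, let $\theta^\circ\in\Theta_\Delta\cap\mathcal C$ have $\kappa>0$ and $t>0$. Every solution of (2.2) satisfies*
$$\kappa\|\hat\theta-\theta^\circ\|\le D\{u(\theta^\circ)\}.\tag{3.1}$$
*In particular, if $Pu(\theta^\circ)=0$ and $\max_j|u_j(\theta^\circ)|\le t/2$, then $\theta^\circ$ is the unique solution.*

The theorem is deterministic, so $\theta^\circ$ may depend on the data. The condition $Pu(\theta^\circ)=0$ is the oracle estimating equation.

We apply it to linear regression with a fixed design $X=(X_1,\dots,X_d)$, each block having $q$ columns. A vector $\xi$ is called $\sigma$-sub-Gaussian if $E\exp\langle v,\xi\rangle\le\exp(\sigma^2\|v\|^2/2)$ for all $v$.

**Theorem 3.2.** *Let $y=X\theta^*+\epsilon$, where $\epsilon$ is $\sigma_0$-sub-Gaussian and $\theta^*\in\Theta_{2\Delta}$. Suppose that each $X_j$ has operator norm at most $n^{1/2}$, and that for some $\alpha\in(0,1]$,*
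$$\|X\nu\|^2\ge n\alpha(\|\nu\|^2-\tau\|\nu\|_1^2)\quad\text{for all }\nu.$$
*Take $u(\theta)=X^T(X\theta-y)/(n\alpha)$ and $\mu=1/2$. If $\tau=0$, impose no constraint. If $\tau>0$, take $\mathcal C=\{\|\theta\|_1\le R\}$ and assume $2\|\theta^*\|_1\le R\le\Delta/(16\tau)$. If $0<\delta<1$ and*
$$\Delta\ge\frac{16\sigma_0}{\alpha\sqrt n}\left\{\sqrt q+\sqrt{2\log(2d/\delta)}\right\},$$
*then, with probability at least $1-\delta$, the oracle least squares estimator is the unique solution of (2.2).*

No irrepresentable condition is needed. For $q=1$, suitably scaled Gaussian designs with well-conditioned covariance satisfy the design assumptions with high probability, with $\tau$ of order $(\log d)/n$ [18]. The theorem then allows $d>n$, provided that $n$ exceeds a large multiple of $(1+\|\theta^*\|_1/\Delta)\log d$.

### 3.2. Estimation accuracy

Grouping should also help when the coefficients are only nearly equal, or when the separation is too small for exact recovery. The next result covers both situations.

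**Theorem 3.3.** *Let Assumption 2.1 hold almost surely, with nonrandom $\mathcal C,\tau,R$. Fix $\theta^*\in\mathcal C$ and $\theta^\circ\in\Theta_\Delta\cap\mathcal C$ with $\kappa>0$. Suppose that the restrictions of $u(\theta^*)$ to each single index and to each nonzero group of $\theta^\circ$ are $\sigma$-sub-Gaussian. If $t\ge\sigma\sqrt{2q}$, every measurable solution satisfies*
$$\kappa\,(E\|\hat\theta-\theta^\circ\|^2)^{1/2}\le\sigma(Kq+\beta)^{1/2}+(E\|u(\theta^\circ)-u(\theta^*)\|^2)^{1/2},$$
*where*
$$\beta=2d\exp\{-(t/\sigma-\sqrt{2q})^2/4\}.\tag{3.2}$$
*If $t\ge64\sigma\sqrt q/\varepsilon$ for some $\varepsilon\in(0,1]$, one may instead take*
$$\beta=K_\varepsilon\exp\{-t^2/(5\sigma^2)\}+3d\exp\{-(1-\varepsilon)^2t^2/(2\sigma^2)\},\tag{3.3}$$
*where $K_\varepsilon$ counts the nonzero groups with fewer than $(64/\varepsilon)^2$ members.*

For example, consider logistic regression with $q=1$ and a fixed design such that the eigenvalues of $X^TX/n$ lie between two positive constants. Let $\mathcal C$ be the set on which all linear predictors are bounded in absolute value by a given constant, and let $\theta^*\in\mathcal C$. The negative score, divided by a suitable multiple of $n$, satisfies Assumption 2.1 with $\tau=0$. It has a bounded Lipschitz constant, and Hoeffding's lemma gives $\sigma=O(n^{-1/2})$. With $\mu=1/2$ and $\sqrt n\Delta$ above a constant, we obtain
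$$E\|\hat\theta-\theta^*\|^2\le C\inf_{\theta^\circ\in\Theta_\Delta\cap\mathcal C}\left\{\|\theta^\circ-\theta^*\|^2+\frac{K(\theta^\circ)+d\,e^{-cn\Delta^2}}n\right\}.$$
Here $d$ may be proportional to $n$.

### 3.3. Optimality

Let $x=\theta^*+\xi$, where $\xi$ is standard normal in $R^{dq}$. Define
$$\mathcal R_L=\inf_{\tilde\theta}\ \sup\left\{E\|\tilde\theta(x)-\theta^*\|^2:\ \theta^*\in\Theta_\Gamma,\ K(\theta^*)\le K\right\}.$$
The infimum is over $L$-Lipschitz maps, or over all estimators when $L=\infty$.

**Theorem 3.4.** *Fix $L\in(1,\infty]$, and let $\Gamma\to\infty$ with $q=o(\Gamma^2)$. Uniformly over $1\le K\le d$,*
$$\mathcal R_L=(1+o(1))Kq+d\exp\left\{-(1+o(1))\left(1-\frac1L\right)^2\frac{\Gamma^2}8\right\}.$$
*The estimator (2.4) attains this expression with $\varepsilon=(q/\Gamma^2)^{1/4}$, $\Delta=(1-\varepsilon)\Gamma$, and $\mu=1-1/L$, or $\mu=1-\varepsilon$ if $L=\infty$. In contrast, $\mathcal R_1\ge(1/2-o(1))d$.*

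Least squares with a closed convex penalty that does not depend on the data is 1-Lipschitz. For $q=1$, no such penalty can improve the order $d$ of the worst-case risk, however large the separation. Any fixed $L>1$ makes that term exponentially small. The case $L=\infty$ shows that the proposed method also matches all estimators, in both the coefficient of $Kq$ and the exponent.

The same factor $1-1/L$ governs the oracle property.

**Theorem 3.5.** *Fix $q$, $L\in(1,\infty)$ and $c>0$. Let $d\to\infty$, $\Gamma=c\sqrt{\log d}$, and $m_d\to\infty$ with $m_d\le d/3$. Let $\mathcal T$ consist of the $\theta^*\in\Theta_\Gamma$ whose nonzero groups have at least $m_d$ members, and let $P$ be the projector of $\theta^*$.*

*(i) If $c>\sqrt8L/(L-1)$, then (2.4), with $\mu=1-1/L$ and $\Delta=(1-\varepsilon)\Gamma$ for a sufficiently small fixed $\varepsilon>0$, satisfies $\inf_{\mathcal T}\Pr(\hat\theta=Px)\to1$.*

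*(ii) If $c<\sqrt8L/(L-1)$, then every sequence of $L$-Lipschitz estimators satisfies $\limsup_d\inf_{\mathcal T}\Pr(\tilde\theta=Px)\le1/2$.*

### 3.4. Choice of tuning parameters

The parameter $\mu$ sets the stability constant, and $\Delta$ sets the resolution. For the oracle property with $\tau=0$, one may take $\Delta$ equal to the lower bound in Theorem 3.2. This uses the noise level and the design, but nothing about the groups. The sharp risk in Theorem 3.4 uses the separation $\Gamma$ of the class. Data-driven choice of $\Delta$ in that regime, and numerical performance, are not studied here.

## Appendix

### Proof of Theorem 2.1

We have
$$Q(\theta)=\max_{w\in\mathcal W}\left\{\frac\Delta2\sum w_{jk}|\theta_{jk}|+\frac12\left(\|\theta\|^2-\sum w_{jk}|\theta_{jk}|^2\right)\right\}.$$
The last quadratic form is nonnegative because $W\preceq I$. Thus $Q$ is a finite-valued maximum of convex functions. On $\Theta_\Delta$ every summand in (2.1) is nonpositive, and $w=0$ is allowed, so $p=0$.

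If $\mathcal C$ is bounded, the continuous map (2.3) has a fixed point by Brouwer's theorem. Otherwise $\tau=0$. Choose $\theta'\in\mathcal C$ and $z'\in\partial p(\theta')$, and solve the problem on the intersection of $\mathcal C$ with a ball centered at $\theta'$. Monotonicity of $\partial Q$ gives
$$\langle z-z',\theta-\theta'\rangle\ge-\|\theta-\theta'\|^2,\qquad z\in\partial p(\theta).\tag{A.1}$$
Testing (2.2) at $\theta'$ then yields $(1-\mu)\|\hat\theta-\theta'\|\le\|u(\theta')+\mu z'\|$. For a large enough ball the extra constraint is inactive, so $\hat\theta$ solves the original problem.

For stability, test the inequalities (2.2) for $\hat\theta$ and $\hat\theta'$ at each other and add them. With $\nu=\hat\theta-\hat\theta'$, Assumption 2.1 and (A.1) give
$$\langle u'(\hat\theta')-u(\hat\theta'),\nu\rangle\ge(1-\mu)\|\nu\|^2.$$
This proves the bound. Taking $u'=u$ proves uniqueness. ∎

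### Proof of Theorem 2.2

We use Theorem 3.1, which is proved independently below. Put $\eta=x-Px$. For a nonzero group $G$ of size $m$ and a nonempty proper subset $S$,
$$\sum_{j\in S}\eta_j=\frac{|S|(m-|S|)}m(\bar x_S-\bar x_{G\setminus S}).$$
Apply this to $S_a=\{j\in G:\nu_j>a\}$ and integrate over $a$. Since $\eta$ sums to zero on $G$,
$$\sum_{j\in G}\eta_j\nu_j\le\frac Tm\int|S_a|(m-|S_a|)\,da=\frac Tm\sum_{j<k\text{ in }G}|\nu_{jk}|.$$
Together with $|\eta_j|\le T$ on $G_0$, this gives $\langle\eta,\nu\rangle\le Tg(\nu)$. If $T\le t$, then $D(\eta)=0$, and (3.1) with $\theta^\circ=Px$ gives $\hat\theta=Px$.

Suppose that $T>\Delta/2$ is attained at $S\subset G$. Raise the fit on $S$ by $\Delta(m-|S|)/m$ and lower it on $G\setminus S$ by $\Delta|S|/m$. The new vector lies in $\Theta_\Delta$. Its residual sum of squares changes by
$$\frac{|S|(m-|S|)}m(\Delta^2-2\Delta T)<0.$$
If $T$ is attained at $j\in G_0$, replace the fitted zero at $j$ by $\Delta\operatorname{sign}(x_j)$. This also stays in $\Theta_\Delta$ and lowers the residual sum of squares. ∎

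### Proof of Theorem 2.3

Before maximization over $w$, the criterion (2.4) is strongly convex in $\theta$ and affine in $w$. By the minimax theorem it has a saddle point, whose first component is $\hat\theta(x)$. A pair $(\theta,w)$ is a saddle point exactly when $w$ attains (2.1) and
$$x_j-\theta_j=\sum_{k\ne j}w_{jk}(t\,s_{jk}-\mu\theta_{jk}),\qquad j=1,\dots,d.\tag{A.2}$$
Here $k$ may be $0$, and $s_{jk}=-s_{kj}$ is a subgradient of $|\cdot|$ at $\theta_{jk}$.

Lowering a weight preserves membership in $\mathcal W$. Hence a maximizing $w$ vanishes whenever $|\theta_{jk}|>\Delta$. For the other pairs, $|t\,s_{jk}-\mu\theta_{jk}|\le t$. Since $\sum_kw_{jk}=W_{jj}\le1$, (A.2) proves the first assertion.

Define $\tilde x$ by replacing $x_j$ with $\bar x_G$ for all $j\in G$, and let $\tilde\theta=\hat\theta(\tilde x)$. By symmetry and uniqueness, $\tilde\theta$ is constant on $G$. Average the saddle weights, and then the subgradients, over the permutations of $G$. Both become invariant, (A.2) still holds for $\tilde x$, and $s_{jk}=0$ within $G$.

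Suppose that $w_{jk}>0$ for $j\in G$ and $k\notin G$. The first assertion gives $|x_k-\bar x_G|\le\Delta+2t<2\Delta$, with $x_0=0$. Thus $k\ne0$, and there are at most $r$ such indices. Each has total weight at most one. The common value $c=\sum_{k\notin G}w_{jk}$, $j\in G$, therefore satisfies $c\le r/m$. By (A.2), $|\tilde\theta_j-\bar x_G|\le tr/m$ on $G$.

Now reset all weights within $G$ to $(1-c)/m$. The new matrix acts as the identity on vectors supported on $G$ with sum zero. The orthogonal complement consists of the vectors constant on $G$, and there the quadratic form is unchanged. So the new weights belong to $\mathcal W$. They still attain (2.1), because $\tilde\theta_{jk}=0$ within $G$.

Finally, take $s_{jk}=(x_j-x_k)/\{(1-c)t\}$ within $G$. These vectors have norm at most one, and they add $x_j-\bar x_G$ to the right side of (A.2). We obtain a saddle point for the original data $x$. Hence $\hat\theta(x)=\tilde\theta$. ∎

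### Proof of Theorem 3.1

Set $w_{0j}=1$ for $j\in G_0$, set $w_{jk}=1/|G_l|$ within each nonzero group, and set the other weights to zero. The resulting matrix is $I-P$, so these weights are feasible. They are supported on pairs with $\theta^\circ_{jk}=0$. Hence, for every $\nu$,
$$p(\theta^\circ+\nu)\ge\frac\Delta2g(\nu)-\frac12\|\nu\|^2.$$
Put $\nu=\hat\theta-\theta^\circ$, and take $z$ from (2.2). Since $z+\hat\theta\in\partial Q(\hat\theta)$ and $p(\theta^\circ)=0$,
$$\langle z+\hat\theta,\nu\rangle\ge Q(\hat\theta)-Q(\theta^\circ)\ge\langle\theta^\circ,\nu\rangle+\frac\Delta2g(\nu).$$
Thus $\langle z,\nu\rangle\ge\Delta g(\nu)/2-\|\nu\|^2$. Testing (2.2) at $\theta^\circ$ and using Assumption 2.1, we get
$$0\ge\langle u(\theta^\circ),\nu\rangle+(1-\mu)\|\nu\|^2-\tau\|\nu\|_1^2+\frac{\mu\Delta}2g(\nu).$$
If $\tau>0$, then $\sum_{G_0}|\nu_j|\le\min\{R,g(\nu)\}$, and so $\|\nu\|_1^2\le2s\|\nu\|^2+2Rg(\nu)$. In either case,
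$$\kappa\|\nu\|^2\le-\langle u(\theta^\circ),\nu\rangle-tg(\nu)\le D\{u(\theta^\circ)\}\|\nu\|.$$
This proves (3.1).

We next record some bounds on $D$, which is even and 1-Lipschitz. Since $g(\nu)=g\{(I-P)\nu\}$ and $g$ is additive over groups, the Cauchy–Schwarz inequality gives
$$D(\xi)^2\le\|P\xi\|^2+D\{(I-P)\xi\}^2,\qquad D\{(I-P)\xi\}^2\le\sum_{j\in G_0}(|\xi_j|-t)_+^2+\sum_{l=1}^KD_{G_l}^2.\tag{A.3}$$
Here $D_G$ is the maximum defining $D\{(I-P)\xi\}$, restricted to vectors supported on $G$. For a group of size $m$,
$$\sum_{j\in G}\langle\xi_j-\bar\xi_G,\nu_j\rangle=\frac1m\sum_{j<k\text{ in }G}\langle\xi_{jk},\nu_{jk}\rangle,\qquad \frac1m\sum_{j<k\text{ in }G}|\nu_{jk}|^2\le\|\nu\|^2.$$
Another use of the Cauchy–Schwarz inequality gives
$$D_G^2\le\frac1m\sum_{j<k\text{ in }G}(|\xi_{jk}|-t)_+^2.\tag{A.4}$$
If $P\xi=0$ and $\max_j|\xi_j|\le t/2$, these bounds give $D(\xi)=0$. The last assertion follows from (3.1) and the existence of a solution. ∎

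### Proof of Theorem 3.2

We use the following published tail bound.

**Lemma A.1** (Hsu, Kakade and Zhang [10]). *If $\xi\in R^m$ is $\sigma$-sub-Gaussian, then $\Pr\{\|\xi\|^2>\sigma^2(m+2\sqrt{my}+2y)\}\le e^{-y}$ for all $y>0$.*

For $b\ge\sigma\sqrt m$ it implies
$$\Pr(\|\xi\|>b)\le e^{-(b/\sigma-\sqrt m)^2/2},\qquad E(\|\xi\|-b)_+^2\le2\sigma^2e^{-(b/\sigma-\sqrt m)^2/2}.\tag{A.5}$$
The second inequality follows by integrating the first.

Since $2s\Delta\le\|\theta^*\|_1$, the assumptions give $s\tau\le1/64$, $\kappa>0$ and $t\ge\Delta/8$. Let $V$ be the range of the projector $P$ of $\theta^*$, and put $\sigma=\sigma_0/(\alpha\sqrt n)$. For $\nu\in V$,
$$\|X\nu\|^2\ge n\alpha(1-s\tau)\|\nu\|^2\ge n\alpha\|\nu\|^2/4.$$
The oracle estimator $\hat\theta^o$ is therefore unique, and $\hat\theta^o-\theta^*$ is $2\sigma$-sub-Gaussian. If $H$ is the orthogonal projector onto $XV$, then
$$u_j(\hat\theta^o)=-X_j^T(I-H)\epsilon/(n\alpha),$$
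which is $\sigma$-sub-Gaussian. By (A.5) and a union bound, with probability at least $1-\delta$,
$$\max_j|\hat\theta^o_j-\theta^*_j|\le\Delta/8,\qquad \max_j|u_j(\hat\theta^o)|\le\Delta/16\le t/2.$$
On this event $\hat\theta^o$ lies in $\Theta_\Delta$, has the groups of $\theta^*$, and satisfies $\|\hat\theta^o\|_1\le2\|\theta^*\|_1$. Also $Pu(\hat\theta^o)=0$. Apply Theorem 3.1 with $\theta^\circ=\hat\theta^o$. ∎

### Proof of Theorem 3.3

**Lemma A.2.** *Let $\xi$ satisfy the sub-Gaussian condition imposed on $u(\theta^*)$ in Theorem 3.3. Under the respective conditions on $t$, both (3.2) and (3.3) satisfy $E\,D\{(I-P)\xi\}^2\le\sigma^2\beta$. For (3.3) we also have $\Pr[D\{(I-P)\xi\}>0]\le\beta$.*

*Proof.* Rescale so that $\sigma=1$. Within a nonzero group of size $m$, each $\xi_{jk}$ is $\sqrt2$-sub-Gaussian. By (A.4) and (A.5),
$$ED_G^2\le2m\,e^{-(t-\sqrt{2q})^2/4},\qquad \Pr(D_G>0)\le m^2e^{-(t-\sqrt{2q})^2/4}.\tag{A.6}$$
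Each index in $G_0$ contributes at most $2e^{-(t-\sqrt q)^2/2}$ to the expectation in (A.3), and at most that amount to the probability. This proves the claim for (3.2) and handles $G_0$ for (3.3).

Now let $t\ge64\sqrt q/\varepsilon$. If $m<(64/\varepsilon)^2$, then $m\le t^2$. Also $t\ge64$ and $(t-\sqrt{2q})^2/4\ge0.23t^2$. Both bounds in (A.6) are then at most $e^{-t^2/5}$.

Suppose that $m\ge(64/\varepsilon)^2$. Put $b=\sqrt m\,\varepsilon t/16$, and consider the event $\|\xi_G\|\le b$. On it, the average of $|\xi_j|$ over $G$ is at most $\varepsilon t/16$. Let $c_j$ be the projection of $\xi_j$ onto the ball of radius $(1-\varepsilon/2)t$, and put $\zeta_j=c_j-\bar c_G$. With $\rho=(1-\varepsilon/4)t$,
$$\max_{j\in G}|\zeta_j|\le\rho,\qquad a:=\frac1m\sum_{j\in G}|\zeta_j|\le\frac{\varepsilon t}8\le\frac{\varepsilon\rho}4.$$
Define
$$\pi_j=\frac{\rho-|\zeta_j|}{\rho-a},\qquad f_{jk}=\pi_k\zeta_j-\pi_j\zeta_k.$$
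The $\pi_j$ average to one and the $\zeta_j$ sum to zero. Hence $f_{jk}=-f_{kj}$ and $m^{-1}\sum_kf_{jk}=\zeta_j$. Moreover,
$$|f_{jk}|\le\frac{\rho^2-(\rho-|\zeta_j|)(\rho-|\zeta_k|)-|\zeta_j||\zeta_k|}{\rho-a}\le\frac{\rho^2}{\rho-a}\le t.$$
For $\nu$ supported on $G$, it follows that
$$\langle\zeta,\nu\rangle=\frac1m\sum_{j<k\text{ in }G}\langle f_{jk},\nu_{jk}\rangle\le tg(\nu).$$
Centering is nonexpansive, so on this event
$$D_G^2\le\sum_{j\in G}|\xi_j-c_j|^2=\sum_{j\in G}\{|\xi_j|-(1-\varepsilon/2)t\}_+^2.$$

Off the event, $D_G\le\|\xi_G\|\le2(\|\xi_G\|-b/2)_+$. Our assumptions give
$$b/2-\sqrt{mq}\ge\sqrt m\,\varepsilon t/64\ge t,\qquad (1-\varepsilon/2)t-\sqrt q\ge(1-\varepsilon)t.$$
By (A.5), both $ED_G^2$ and $\Pr(D_G>0)$ are at most
$$2m\,e^{-(1-\varepsilon)^2t^2/2}+8e^{-t^2/2}\le3m\,e^{-(1-\varepsilon)^2t^2/2}.$$
Summing over the groups proves the lemma. ∎

To prove the theorem, put $\xi=u(\theta^*)$. Theorem 3.1 and the Lipschitz property of $D$ give
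$$\kappa\|\hat\theta-\theta^\circ\|\le D(\xi)+\|u(\theta^\circ)-u(\theta^*)\|.$$
The sub-Gaussian condition gives $E\|P\xi\|^2\le\sigma^2Kq$. By (A.3) and Lemma A.2, $ED(\xi)^2\le\sigma^2(Kq+\beta)$. Minkowski's inequality completes the proof. ∎

### Proof of Theorem 3.4

*Upper bound.* Let $P$ be the projector of $\theta^*$. Project each block of $P\xi$ onto the ball of radius $\varepsilon\Gamma/2$, and call the result $b$. Put $e=P\xi-b$ and $\theta^\circ=\theta^*+b$. Then $\theta^\circ$ lies in $\Theta_\Delta$ and has the groups of $\theta^*$. Since $u(\theta^\circ)=-(I-P)\xi-e$, Theorem 3.1 gives
$$\|\hat\theta-\theta^\circ\|\le(1-\mu)^{-1}\left[D\{(I-P)\xi\}+\|e\|\right].\tag{A.7}$$

We have $\sqrt q/(\varepsilon\Gamma)=\varepsilon\to0$ and $\varepsilon^2\Gamma^2\ge\Gamma$. Eventually, therefore, (3.3) applies and $(1-\mu)^{-2}\le\Gamma$. Applying (A.5) to the standard normal vectors $|G_l|^{1/2}\bar\xi_{G_l}$ gives, eventually,
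$$E\|e\|^2\le2K\exp\{-(\varepsilon\Gamma/2-\sqrt q)^2/2\}\le2Ke^{-\Gamma/32}.$$
Also $E\|b\|^2\le Kq$. By (A.7) and Lemma A.2,
$$E\|\hat\theta-\theta^*\|^2\le(1+\Gamma^{-1})Kq+2\Gamma(1+\Gamma)\left\{Ke^{-t^2/5}+2Ke^{-\Gamma/32}+3d\,e^{-(1-\varepsilon)^2t^2/2}\right\}.$$
Since $t=(1+o(1))(1-1/L)\Gamma/2$, this is the required upper bound.

*Lower bound.* The class contains arbitrarily large balls in the $Kq$-dimensional subspace spanned by the first $K$ blocks. The minimax risk for a normal mean in a ball tends to the dimension as the radius grows. Thus $\mathcal R_L\ge Kq$.

Next, give each $\theta^*_j$ independently the values $0$ and $\Gamma e_1$ with equal probability, where $e_1$ is the first unit vector of $R^q$. All these parameters belong to the class. Fix $j$, and condition on all data except the first coordinate of $x_j$. The first coordinate of $\tilde\theta_j$ is then a function $f$ of that observation. Its conditional Bayes risk is
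$$\frac12\int\left[f(z)^2+\{\Gamma-f(\Gamma-z)\}^2\right]\phi(z)\,dz,\tag{A.8}$$
where $\phi$ is the standard normal density.

Let $1\le L<\infty$ and $t_0=(1-1/L)\Gamma/2$. For $t_0\le z\le\Gamma/2$, the Lipschitz condition gives
$$f(z)+\Gamma-f(\Gamma-z)\ge\Gamma-L(\Gamma-2z)=2L(z-t_0).$$
Using $(a^2+b^2)/2\ge(a+b)^2/4$ and summing over $j$, we obtain
$$\mathcal R_L\ge dL^2\int_{t_0}^{\Gamma/2}(z-t_0)^2\phi(z)\,dz.$$
For $L=1$ this is $(1/2-o(1))d$. For $L>1$ and $\Gamma\ge2L$ it is at least $d\phi(t_0+1)/3$, which has the required exponent.

For $L=\infty$, a change of variable in the second term bounds (A.8) below by
$$\frac{\Gamma^2}4\int\min\{\phi(y),\phi(y-\Gamma)\}\,dy=\exp\{-(1+o(1))\Gamma^2/8\}.$$
Finally, combine the two lower bounds using $\max(A,B)\ge(1-\Gamma^{-1})A+\Gamma^{-1}B$. The factor $\Gamma^{-1}$ is absorbed into the exponent. ∎

### Proof of Theorem 3.5

(i) Choose $\varepsilon$ so that $(1-\varepsilon)^2\mu c>\sqrt8$. Eventually $K_\varepsilon=0$, and Lemma A.2 shows that $D\{(I-P)\xi\}=0$ with probability tending to one, uniformly over $\mathcal T$. With $e$ as in (A.7),
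$$\Pr(e\ne0)\le d\exp\{-(\sqrt{m_d}\,\varepsilon\Gamma/2-\sqrt q)^2/2\}\to0.$$
When both quantities vanish, (A.7) gives $\hat\theta=\theta^\circ=Px$.

(ii) Use the prior from the preceding proof. Write the first coordinate of $x_j$ as $z_j$ if $\theta^*_j=0$, and as $\Gamma-z_j$ otherwise. The $z_j$ are independent standard normal variables, independent of $\theta^*$.

By assumption, $t_0/\sqrt{2\log d}$ is a constant less than one. With probability tending to one, some $z_j$ therefore lies in $[t_0+1,t_0+2]$. Eventually this interval lies below $\Gamma/2$. Let $J$ be the first such index. Switch $\theta^*_J$ to its other value, keeping all the $z_j$ and the other noise coordinates fixed. If no such index exists, do nothing. This operation preserves the joint distribution.

With probability tending to one, $J$ exists and, both before and after the switch, the nonzero group has at least $d/3$ members and its sample mean is within one of $\Gamma e_1$. On that event both parameters belong to $\mathcal T$. The data move by $\Gamma-2z_J$, and block $J$ of the oracle estimator moves by at least $\Gamma-1$. If $\tilde\theta$ equaled the oracle estimator in both configurations, then
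$$\Gamma-1\le L(\Gamma-2z_J)\le L(\Gamma-2t_0-2)=\Gamma-2L,$$
which is impossible. The two success events have equal probability, and their intersection has probability $o(1)$. The average success probability is thus at most $1/2+o(1)$. Since the prior gives $\mathcal T$ probability $1-o(1)$, the claim follows. ∎

## References

[1] Behdin, K., Benbaki, R., Radchenko, P. and Mazumder, R. (2026). Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854.

[2] Bondell, H. D. and Reich, B. J. (2009). Simultaneous factor selection and collapsing levels in ANOVA. *Biometrics* **65** 169–177.

[3] Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics* **50** 170–196. (Related lower bounds for convex penalties; compare the case $L=1$ of Theorem 3.4.)

[4] Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory* **67** 4223–4238.

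[5] Dong, H., Chen, K. and Linderoth, J. (2015). Regularization vs. relaxation: a conic optimization perspective of statistical variable selection. arXiv:1510.06083.

[6] Dunlap, A. and Mourrat, J.-C. (2021). Sum-of-norms clustering does not separate nearby balls. arXiv:2104.13753.

[7] Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96** 1348–1360.

[8] Giraud, C. and Verzelen, N. (2019). Partial recovery bounds for clustering with the relaxed K-means. *Mathematical Statistics and Learning* **1** 317–374.

[9] Hocking, T. D., Joulin, A., Bach, F. and Vert, J.-P. (2011). Clusterpath: an algorithm for clustering using convex fusion penalties. *Proceedings of the 28th International Conference on Machine Learning*.

[10] Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* **17**, no. 52.

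[11] Ke, Z. T., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. *Journal of the American Statistical Association* **110** 175–194.

[12] Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research* **16** 559–616.

[13] Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics* **45** 2455–2482.

[14] Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

[15] Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association* **112** 410–423.

[16] Panahi, A., Dubhashi, D., Johansson, F. D. and Bhattacharyya, C. (2017). Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. *Proceedings of the 34th International Conference on Machine Learning*.

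[17] Peng, J. and Wei, Y. (2007). Approximating K-means-type clustering via semidefinite programming. *SIAM Journal on Optimization* **18** 186–205.

[18] Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* **11** 2241–2259.

[19] Selesnick, I. (2017). Sparse regularization via convex analysis. *IEEE Transactions on Signal Processing* **65** 4481–4494.

[20] She, Y. (2010). Sparse regression with exact clustering. *Electronic Journal of Statistics* **4** 1055–1096.

[21] Shen, X. and Huang, H.-C. (2010). Grouping pursuit through a regularization solution surface. *Journal of the American Statistical Association* **105** 727–739.

[22] Stokell, B. G., Shah, R. D. and Tibshirani, R. J. (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. *Journal of the Royal Statistical Society, Series B* **83** 579–611.

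[23] Ueki, M. and Kawasaki, Y. (2011). Automatic grouping using smooth-threshold estimating equations. *Electronic Journal of Statistics* **5** 309–328.

[24] Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics* **38** 894–942.

[25] Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society, Series B* **67** 301–320.
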